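\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NC}{\ensuremath{\mathcal{NC}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\title{On the Minimizers of the MSE Loss with Unconstrained Features:\\ Neural Collapse by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Late in the training of a deep classifier, the last-layer features of each class tend to merge into one point, and these points form a regular simplex aligned with the classifier. Zhou, Li, Ding, You, Qu and Zhu explained this phenomenon, known as neural collapse, for the mean squared error (MSE) loss. They determined the global minimizers of the unconstrained feature model for every feature dimension and all positive weight decays on the classifier, features and bias. We give a short proof of their theorem in full. One completion of the square, used twice, reduces the problem to the fact that the squared Frobenius norm of an orthogonal projector equals its rank. The proof takes no derivatives and uses no singular values, and it gives necessary and sufficient conditions with explicit constants. A second short argument shows that every other critical point is a strict saddle. This includes the case of a regularized bias with fewer features than classes, which those authors left as a conjecture.
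\end{abstract}

\section{Introduction}\label{sec:intro}

Deep classifiers are hard to analyze as a whole, yet their last layers end up in a simple configuration. Papyan, Han and Donoho \cite{papyan,han} named it \emph{neural collapse} (\NC) and described it by four properties:
\begin{itemize}[leftmargin=4em,itemsep=0pt]
\item[(\NC1)] \textbf{Collapse:} training samples with the same label receive the same feature.
\item[(\NC2)] \textbf{Simplex:} the centered class means are the vertices of a regular simplex, also called a simplex equiangular tight frame (ETF).
\item[(\NC3)] \textbf{Self-duality:} the rows of the classifier are a common multiple of the class means.
\item[(\NC4)] \textbf{Nearest mean:} the network predicts the class whose mean is closest.
\end{itemize}
Most theoretical accounts use the \emph{unconstrained feature model} \cite{mixon,fang}, in which the features are optimized directly. For the cross-entropy loss, Zhu et al.\ \cite{zhu} described the minimizers of this model. They also showed that its other critical points are strict saddles when the feature dimension $d$ exceeds the number of classes $K$.

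The work closest to ours is that of Zhou et al.\ \cite{zhou} on the MSE loss. Their main theorem \cite[Theorem 3.1]{zhou} describes the global minimizers for all $d$ and all positive weight decays. Its proof fixes the bias and classifies the critical points of the resulting matrix factorization problem by a singular value decomposition (SVD). It then bounds the singular values of the shifted label matrix by the min-max principle, solves a piecewise quadratic problem for the length of the bias, and recovers the factors from a second SVD.

The other proofs that we know cover only limiting values of the bias penalty. Tirer and Bruna \cite{tirer} treat $d\ge K$ with no bias or an unpenalized bias. Dang et al.\ \cite{dang} and Liu \cite{liu} use singular values to handle deeper linear models and imbalanced classes, under the same restriction on the bias. Massion, Makhlouf and Massart \cite{massion} allow a penalized bias and prove \NC1 and a weak form of \NC3 for general label encodings, but quote \cite{zhou} for the geometry of the minimizers.

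\paragraph{Contributions.} We give self-contained proofs of Theorems 3.1--3.3 of \cite{zhou}.
\begin{itemize}[leftmargin=*,itemsep=0.2em]
\item \textbf{Global solutions from one identity.} We write the loss as a sum of squares plus a term that depends only on the range of the classifier. Collapse, self-duality, the Gram matrix of the class means and the bias all follow from the equality conditions. The dimension $d$ enters only in the last step, as a bound on the rank of a projector.
\item \textbf{Benign landscape in every dimension.} With a penalized bias, the strict saddle property was proved for $d>K$ in \cite{zhou} and conjectured there for all $d$. Gu and Shen \cite{gu} settled $d=K$. We prove it for all $d$, with or without bias. To our knowledge, the case $d<K$ with a penalized bias is new.
\end{itemize}

Several ingredients are borrowed. Kunin et al.\ \cite{kunin} analyzed linear autoencoders by writing weight decay as a trace term plus the squared distance between one factor and the transpose of the other. Projecting onto the range of the last factor goes back at least to Baldi and Hornik \cite{baldi}. Minimizing over the bias first is standard; for this model see \cite{massion}. What we add is a splitting of the loss, \emph{including the classifier's penalty}, into two pieces of the same form, together with a sharp bound for such a piece in terms of the range of the classifier. For the landscape, the optimality certificate and the escape direction at rank-deficient points are those of \cite{ciliberto,zhu}, and we reprove them. The new step there is a rotation of the labels.

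\section{The Problem Setup}\label{sec:setup}

There are $K\ge2$ classes with $n\ge1$ samples each, and $N=Kn$. Throughout, $\norm{\cdot}$ is the Frobenius norm of a matrix or the Euclidean norm of a vector.

\subsection{The MSE Loss with Unconstrained Features}

Let $h_{k,i}\in\R^d$, $d\ge1$, be the feature of sample $i$ in class $k$. The features, ordered by class, are the columns of $H\in\R^{d\times N}$, and their class means $\bar h_k$ are the columns of $\bar H\in\R^{d\times K}$. The one-hot labels form $Y=I_K\otimes\one_n^\top$. The classifier consists of $W=[w^1\ \cdots\ w^K]^\top\in\R^{K\times d}$ and a bias $b\in\R^K$. Given $\lambda_W,\lambda_H,\lambda_b>0$, the objective of \cite{zhou} is
\begin{equation}\label{eq:f}
f(W,H,b)=\frac1{2N}\norm{WH+b\one_N^\top-Y}^2+\frac{\lambda_W}2\norm W^2+\frac{\lambda_H}2\norm H^2+\frac{\lambda_b}2\norm b^2 .
\end{equation}

\subsection{A Normalized Form of the Loss}

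Define the constants
\[
c=K\sqrt{n\lambda_W\lambda_H}=\sqrt{KN\lambda_W\lambda_H},\qquad
\rho=\sqrt{\frac{\lambda_W}{n\lambda_H}},\qquad
\theta=\frac{\lambda_b}{1+\lambda_b}\in(0,1),
\]
and put
\[
V=Y/\sqrt n,\qquad e=\one_K/\sqrt K,\qquad v=\one_N/\sqrt N,\qquad P=I_K-ee^\top .
\]
Then $e$ and $v$ are unit vectors, and
\begin{equation}\label{eq:V}
VV^\top=I_K,\qquad V^\top e=v,\qquad Vv=e,\qquad V(I_N-vv^\top)=PV .
\end{equation}
In the variables $A=\sqrt\rho\,W$, $B=H/\sqrt{n\rho}$ and $u=\sqrt K\,b$, the function $2Kf$ becomes
\begin{equation}\label{eq:F}
F(A,B,u)=\norm{AB+uv^\top-V}^2+c\norm A^2+c\norm B^2+\lambda_b\norm u^2 .
\end{equation}
This rescaling preserves minimizers, critical points and the signature of the Hessian.

\section{Main Theoretical Results}\label{sec:main}

We first describe the global minimizers of \eqref{eq:f}, and then the remaining critical points.

\subsection{Global Optimality Conditions}\label{sec:optimality}

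The following is \cite[Theorem 3.1]{zhou}, with the constants made explicit and the converse added. Note that $c<1$ means $\lambda_W\lambda_H<\frac1{NK}$, and that $P=I_K-\frac1K\one_K\one_K^\top$ is the Gram matrix of a simplex ETF, up to scale.

\begin{theorem}[Global minimizers]\label{thm:min}
The function $f$ attains its minimum, and $(W,H,b)$ is a global minimizer if and only if the following three conditions hold.
\begin{itemize}[leftmargin=*]
\item \textup{(\NC1, \NC3)} $h_{k,i}=\bar h_k=\rho\,w^k$ for all $k$ and $i$.
\item \textup{(\NC2)} If $c\ge1$, then $W=0$ and $H=0$. If $c<1$, then $\bar H^\top\bar H=\rho(1-c)M$, where:
\begin{enumerate}
\item for $d<K-1$, $M$ is a best rank-$d$ approximation of $P$ in Frobenius norm, or equivalently an orthogonal projector of rank $d$ with $M\one_K=0$;
\item for $d=K-1$, $M=P$;
\item for $d\ge K$,
\[
M=\begin{cases}
P, & \lambda_b\le \dfrac{c}{1-c},\\[2ex]
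I_K-\dfrac{\sqrt{n\lambda_W\lambda_H}}{\lambda_b(1-c)}\,\one_K\one_K^\top, & \text{otherwise.}
\end{cases}
\]
\end{enumerate}
\item \textup{(Bias)} $b=b^\star\one_K$, where
\[
b^\star=\begin{cases}
\dfrac{\sqrt{n\lambda_W\lambda_H}}{\lambda_b}, & d\ge K\text{ and }\lambda_b(1-c)>c,\\[2ex]
\dfrac1{K(1+\lambda_b)}, & \text{otherwise.}
\end{cases}
\]
\end{itemize}
Moreover $b^\star\le1/K$, with $b^\star\to1/K$ as $\lambda_b\to0$ and $b^\star\to0$ as $\lambda_b\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:min}. We comment here on its mechanism and on the statement.
\begin{itemize}[leftmargin=*,itemsep=0.2em]
\item \textbf{Where the cases come from.} Once the bias is optimized, errors on the centered labels have weight $1$, while the error on the mean label has weight $\theta<1$. A direction with weight $\omega$ is worth fitting exactly when $\omega>c$. This gives the thresholds $c<1$ and $c<\theta$, and the latter is $\lambda_b(1-c)>c$. When $d<K$, the classifier cannot span all $K$ directions, and it gives up the mean direction first.
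\item \textbf{Comparison to the proof in \cite{zhou}.} Fixing $b$ first requires the spectrum of $Y-b\one_N^\top$ for arbitrary $b$, and a solution of the regularized factorization problem for that matrix. We need neither. The identity \eqref{eq:sos} takes the place of the three supporting lemmas of \cite{zhou}, and no optimization over $\norm b$ remains. We also do not use the Eckart--Young theorem, a trace inequality or the nuclear norm.
\item \textbf{Two clarifications of the statement.} First, the best rank-$d$ approximation of $P$ is not unique for $d<K-1$, and every choice occurs. Second, \cite{zhou} writes the threshold for the bias as $c/(1-c)$, which presupposes $c<1$. The form above agrees with it in that range and remains correct for $c\ge1$.
\end{itemize}

\subsection{The Global Landscape in Every Dimension}\label{sec:landscape}

A \emph{strict saddle} is a critical point at which the Hessian has a negative eigenvalue.

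\begin{theorem}[Benign landscape]\label{thm:landscape}
For every $d\ge1$, each critical point of $f$ is a global minimizer or a strict saddle. The same holds for the bias-free loss $(W,H)\mapsto f(W,H,0)$.
\end{theorem}

The proof is in Appendix~\ref{app:landscape}. The second assertion is \cite[Theorem 3.2]{zhou}, and the first contains \cite[Theorem 3.3]{zhou} and the MSE result of \cite{gu}. The earlier arguments with bias find negative curvature using a null vector of $W$, which need not exist when $d<K$. In that case we rotate the label space. The bias-free loss is invariant under such rotations, so only the gain from the bias changes. That gain is a quadratic form on a sphere, and such a form has no spurious local maxima.

\section{Conclusion}

The neural collapse solutions of the MSE loss are the equality cases of a completed square and a rank bound. In every feature dimension, they are also the only critical points with a positive semidefinite Hessian.

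\paragraph{Towards other losses.} Both proofs use $YY^\top=nI_K$ and the fact that all entries of the residual carry equal weight. They therefore do not cover imbalanced classes, or the rescaled MSE loss that gives extra weight to the true class, which \cite{zhou} examines through visualizations and experiments. It would be useful to have an analogue of \eqref{eq:sos} for that loss.

\appendix
\section*{Appendices}

\paragraph{Notation and organization.} We write $[x]_+=\max(x,0)$, $\ip\cdot\cdot$ for the Frobenius inner product, and $\norm\cdot_{\rm op}$ for the operator norm. The orthogonal projector onto the column space of $A$ is denoted by $\Pi$. Appendix~\ref{app:min} proves Theorem~\ref{thm:min}, and Appendix~\ref{app:landscape} proves Theorem~\ref{thm:landscape}. Both work with the normalized loss \eqref{eq:F}.

\section{Proof of Theorem~\ref{thm:min} in Section~\ref{sec:optimality}}\label{app:min}

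\subsection{Main Proof}

\paragraph{Splitting off the mean.} For $\omega>0$ define
\begin{equation}\label{eq:L}
L_\omega(Z,T)=\omega\norm{AZ-T}^2+c\norm Z^2+c\norm{A^\top T}^2 .
\end{equation}
Let $m=Bv$ and $X=B(I_N-vv^\top)$. Apply the identity $\norm Z^2=\norm{Z(I_N-vv^\top)}^2+\norm{Zv}^2$ to the residual, to $B$, and to $A^\top V$, which has the same norm as $A$. By \eqref{eq:V},
\begin{gather*}
\norm{AB+uv^\top-V}^2=\norm{AX-PV}^2+\norm{u-(e-Am)}^2,\\
\norm B^2=\norm X^2+\norm m^2,\qquad \norm A^2=\norm{A^\top PV}^2+\norm{A^\top e}^2 .
\end{gather*}
Also $\norm{u-r}^2+\lambda_b\norm u^2=\theta\norm r^2+(1+\lambda_b)\norm{u-(1-\theta)r}^2$ for every $r$. Taking $r=e-Am$ gives
\begin{equation}\label{eq:split}
F=L_1(X,PV)+L_\theta(m,e)+(1+\lambda_b)\norm{u-(1-\theta)(e-Am)}^2 .
\end{equation}

\paragraph{Completing the square.} Put $s=[1-c]_+$, $t=[1-c/\theta]_+$ and $G=sP+t\,ee^\top$. Lemma~\ref{lem:square} below, applied to the first two terms of \eqref{eq:split}, gives
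\begin{equation}\label{eq:bound}
F\ge K-1+\theta-g,\qquad\text{where}\quad g=s^2\norm{\Pi P}^2+\theta t^2\norm{\Pi e}^2 .
\end{equation}
Equality means that $X=A^\top PV$, $m=A^\top e$, $AA^\top P=s\Pi P$, $AA^\top e=t\Pi e$, and the last term of \eqref{eq:split} vanishes. Equivalently,
\begin{equation}\label{eq:equality}
AA^\top=\Pi G,\qquad B=A^\top V,\qquad u=(1-\theta)(e-AA^\top e).
\end{equation}

\paragraph{Choosing the range.} It remains to maximize $g$.

\emph{Case I: $d\ge K$ or $c\ge1$.} Projection does not increase norms, so $g\le s^2(K-1)+\theta t^2$, with equality if and only if $\Pi G=G$. This and $AA^\top=\Pi G$ hold together exactly when
\begin{equation}\label{eq:caseI}
AA^\top=G .
\end{equation}
Such an $A$ exists, because $G$ is positive semidefinite of rank at most $d$. (If $c\ge1$, then $G=0$.)

\emph{Case II: $d<K$ and $c<1$.} Now $\theta t^2<s^2$, since $0\le t\le s$, $s>0$ and $\theta<1$. From $\norm{\Pi P}^2+\norm{\Pi e}^2=\norm\Pi^2=\rank A$ we get
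\[
g=s^2\rank A-(s^2-\theta t^2)\norm{\Pi e}^2\le s^2d,
\]
with equality if and only if $\rank A=d$ and $\Pi e=0$. In that event $\Pi G=s\Pi$. So this equality and $AA^\top=\Pi G$ hold together exactly when
\begin{equation}\label{eq:caseII}
AA^\top=sM\quad\text{for an orthogonal projector $M$ of rank $d$ with $Me=0$.}
\end{equation}
Such an $A$ exists because $d\le K-1$.

In both cases the resulting constant lower bound on $F$ is attained. Hence the global minimizers are exactly the triples with $A$ as in \eqref{eq:caseI} or \eqref{eq:caseII}, respectively, and with $B,u$ given by \eqref{eq:equality}.

\paragraph{Returning to the original variables.} The relation $B=A^\top V$ reads $H=\rho W^\top Y$, which is (\NC1, \NC3). It gives $\bar H^\top\bar H=\rho AA^\top$. If $c\ge1$, then \eqref{eq:caseI} says that $W=0$, and so $H=0$.

We have $t>0$ if and only if $\lambda_b(1-c)>c$, and then $s-t=(1-\theta)(1-t)=c/\lambda_b$. Thus Case~I with $t>0$ gives
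\[
AA^\top=(1-c)I_K-\frac c{\lambda_b}\,ee^\top,\qquad u=\frac c{\lambda_b}\,e .
\]
Case~I with $t=0$ gives $AA^\top=sP$ and $u=(1-\theta)e$. Case~II also gives $u=(1-\theta)e$, and it forces $M=P$ when $d=K-1$. Since $b=u/\sqrt K$ and $c/K=\sqrt{n\lambda_W\lambda_H}$, these are the stated formulas. They show that $0<b^\star\le(1-\theta)/K$, with equality once $\theta\le c$, which gives the bound on $b^\star$ and both limits.

Finally, we check that the matrices $M$ in \eqref{eq:caseII} are exactly the best rank-$d$ approximations of $P$. If $Z\in\R^{K\times K}$ and $Q$ is the orthogonal projector onto its column space, then
\[
\norm{P-Z}^2=\norm{(I_K-Q)P}^2+\norm{QP-Z}^2=K-1-\rank Z+\norm{Qe}^2+\norm{QP-Z}^2 .
\]
Subject to $\rank Z\le d\le K-1$, this is least exactly when $\rank Z=d$, $Qe=0$ and $Z=Q$. \qed

\subsection{Supporting Lemma}

\begin{lemma}\label{lem:square}
Let $\omega>0$ and $\eta=[1-c/\omega]_+$. For all $A\in\R^{K\times d}$, $Z\in\R^{d\times\ell}$ and $T\in\R^{K\times\ell}$, the function \eqref{eq:L} satisfies
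\[
L_\omega(Z,T)\ge\omega\norm T^2-\omega\eta^2\norm{\Pi T}^2,
\]
with equality if and only if $Z=A^\top T$ and $AA^\top T=\eta\Pi T$.
\end{lemma}

\begin{proof}
Let $\mu=\min(c,\omega)>0$, so that $\omega\eta+\mu=\omega$. Since $\ip{AZ}{T}=\ip{AZ}{\Pi T}=\ip{Z}{A^\top T}$, expanding the squares gives
\begin{equation}\label{eq:sos}
\begin{split}
&L_\omega(Z,T)-\omega\norm T^2+\omega\eta^2\norm{\Pi T}^2\\
&\qquad=\omega\norm{AZ-\eta\Pi T}^2+\mu\norm{Z-A^\top T}^2+(c-\mu)\bigl(\norm Z^2+\norm{A^\top T}^2\bigr).
\end{split}
\end{equation}
All three terms on the right are nonnegative, and the first two vanish exactly under the stated conditions. The third then vanishes too. Indeed, if $c>\mu$, then $\eta=0$, so $\norm Z^2=\norm{A^\top T}^2=\ip{T}{AA^\top T}=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:landscape} in Section~\ref{sec:landscape}}\label{app:landscape}

\subsection{Main Proof}

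Let $(A,B,u)$ be a critical point of $F$ with positive semidefinite Hessian. Along any smooth curve through this point, $F$ has zero first derivative and nonnegative second derivative there. We must show that the point is a global minimizer. With $R=V-AB-uv^\top$, the critical point equations are
\begin{equation}\label{eq:crit}
RB^\top=cA,\qquad A^\top R=cB,\qquad Rv=\lambda_bu .
\end{equation}
For the bias-free loss, fix $u=0$ and omit the third equation. At least one of the following cases applies.

\paragraph{Case I: $\rank A=K$.} By \eqref{eq:crit}, $RR^\top A=cRB^\top=c^2A$. Hence $RR^\top=c^2I_K$, and Lemma~\ref{lem:cert} applies.

\paragraph{Case II: $\rank A<d$.} Choose a unit vector $z$ with $Az=0$. Then $z^\top B=0$ by \eqref{eq:crit}. For all unit vectors $x\in\R^K$ and $y\in\R^N$,
\[
F(A+\tau xz^\top,\,B+\tau zy^\top,\,u)-F(A,B,u)=2\tau^2(c-x^\top Ry)+\tau^4 .
\]
The second derivative at $\tau=0$ is nonnegative, so $\norm R_{\rm op}\le c$, and Lemma~\ref{lem:cert} applies again.

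\paragraph{Case III: $\rank A=d<K$.} With bias, Lemma~\ref{lem:rotate} gives $Bv=0$ and $A^\top u=0$. So, with or without bias, the term $uv^\top$ drops out of the first two equations in \eqref{eq:crit}. Those equations also give $cA^\top A=A^\top RB^\top=cBB^\top$. Writing $D=A^\top A+cI_d=BB^\top+cI_d$, they become
\[
VB^\top=AD,\qquad A^\top V=DB .
\]
Therefore $AD^2=V(DB)^\top=VV^\top A=A$. Since $A$ is injective and $D$ is positive definite, $D=I_d$. Thus $B=A^\top V$ and $A^\top A=(1-c)I_d$, which implies $c<1$ and $AA^\top=(1-c)\Pi$.

With bias, Lemma~\ref{lem:rotate} also gives $\Pi e=0$ and $u=(1-\theta)e$. Then \eqref{eq:equality} and \eqref{eq:caseII} hold, so the point is a global minimizer. Without bias, the loss is $L_1(B,V)$. By Lemma~\ref{lem:square} it is everywhere at least $K-(1-c)^2d$, and our point attains this value. \qed

\subsection{Supporting Lemmas}

The first lemma is the usual optimality certificate; compare \cite{ciliberto} and \cite[Lemma C.4]{zhu}.

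\begin{lemma}\label{lem:cert}
With or without bias, a critical point with $\norm R_{\rm op}\le c$ is a global minimizer.
\end{lemma}

\begin{proof}
Let $(A',B',u')$ be any point, with residual $R'$. From $\norm{R'}^2\ge2\ip R{R'}-\norm R^2$ we get
\[
\begin{split}
F(A',B',u')\ge{}&2\ip RV-\norm R^2+\bigl[c\norm{A'}^2+c\norm{B'}^2-2\ip R{A'B'}\bigr]\\
&+\bigl[\lambda_b\norm{u'}^2-2\ip{Rv}{u'}\bigr],
\end{split}
\]
with equality at $(A,B,u)$. The first bracket is nonnegative because $\ip R{A'B'}\le c\norm{A'}\norm{B'}$. It vanishes at $(A,B)$ because $\ip R{AB}=c\norm A^2=c\norm B^2$ by \eqref{eq:crit}. The second bracket is zero without bias, and otherwise is least at $u'=Rv/\lambda_b=u$.
\end{proof}

\begin{lemma}\label{lem:rotate}
Let $(A,B,u)$ be a critical point of the loss with bias, with positive semidefinite Hessian and $\rank A<K$. Then $Bv=0$, $A^\top e=0$ and $u=(1-\theta)e$.
\end{lemma}

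\begin{proof}
Put $m=Bv$ and $E=I_K-ABV^\top$, so that $Ee=e-Am$ and $Rv=Ee-u$. The last two equations in \eqref{eq:crit} give
\begin{equation}\label{eq:um}
u=(1-\theta)Ee,\qquad cm=A^\top Rv=\theta A^\top Ee .
\end{equation}
Consequently
\[
1=\norm{Ee+Am}^2=\norm{Ee}^2+\frac{2c}\theta\norm m^2+\norm{Am}^2 .
\]
It suffices to prove $\norm{Ee}\ge1$. For then $m=0$ and $Ee=e$, and \eqref{eq:um} gives the other two claims.

For an orthogonal $O\in\R^{K\times K}$, let $\widetilde O=(I_N-V^\top V)+V^\top OV$. By \eqref{eq:V}, this matrix is orthogonal, $V\widetilde O=OV$, and $\widetilde Ov=V^\top Oe$. Set
\[
A_O=O^\top A,\qquad B_O=B\widetilde O,\qquad u_O=(1-\theta)\,O^\top EOe .
\]
At $O=I_K$ this is the given point. The matrix $V-A_OB_O=O^\top(V-AB)\widetilde O$ has the same norm as $V-AB$, and it sends $v$ to $O^\top EOe$. Expanding \eqref{eq:F} in the bias therefore yields
\begin{equation}\label{eq:orbit}
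F(A_O,B_O,u_O)=F(A,B,0)-(1-\theta)\norm{EOe}^2 .
\end{equation}

Since $\rank A<K$, there is a unit vector $q$ with $A^\top q=0$. Let $O_\tau$ be the rotation through angle $\tau$ in a plane containing $e$ and $q$. The function $\varphi(\tau)=\norm{EO_\tau e}^2$ is a quadratic form in $(\cos\tau,\sin\tau)$, so
\[
\varphi(\tau)=a_0+a_1\cos2\tau+a_2\sin2\tau
\]
for some constants $a_0,a_1,a_2$. By \eqref{eq:orbit} and the hypothesis, $\varphi'(0)=0$ and $\varphi''(0)\le0$. Hence $a_2=0$ and $a_1\ge0$, so $\varphi$ is largest at $\tau=0$. As $O_\tau e=q$ for some $\tau$, we conclude that
\[
\norm{Ee}\ge\norm{Eq}\ge q^\top Eq=1 . \qedhere
\]
\end{proof}

\end{document}
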